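# Reversible additive noise models in every dimension and rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models reveal causal direction because they can rarely be rewritten with cause and effect exchanged. The exceptions are known for smooth models of two scalar variables. We determine all exceptions for two random vectors of arbitrary dimensions, assuming only that the noise of the generating model has a positive, infinitely differentiable density with bounded gradient. The cause may have any distribution, the functions need only be measurable, and no rank condition is imposed. After linear changes of coordinates, and shears that split off irrelevant variables, every reversible model is a product of independent blocks. Each block is Gaussian or belongs to one of two explicit families built from a bilinear form in the exponentials of the variables. The proof attaches a homogeneous Kähler manifold to each reversible model.

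## 1 Introduction

A method that infers causal direction from an asymmetry in the data is only understood once we know when that asymmetry is absent. For linear models the obstruction is Gaussianity [2]. For nonlinear models $y=f(x)+n$, Hoyer et al. [1] showed that a model of the same form in the opposite direction forces a differential equation. Zhang and Hyvärinen [3] listed its solutions under smoothness, positivity and nondegeneracy conditions, and Peters et al. [4] carried the principle over to graphs. All these results concern scalar variables.

Causes and effects are often groups of measurements. Göbler et al. [5] derived a tensor version of the differential equation for this case and left the form of its solutions open. One difficulty has no scalar counterpart: a vector may influence another through a few nonlinear summaries. The two regression functions then take values in curved submanifolds, and the equation directly constrains the noise only along translates of them.

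Here we give a complete classification for vectors, provided that the noise has a smooth positive density with bounded gradient. It covers mechanisms of every rank and describes the whole joint distribution. Nothing is assumed about the law of the cause, and the mechanism and the competing backward model need only be measurable.

The scalar members of our families occur in [3] and, after exponentiation, among the conditionally specified distributions of [6]. Our proof borrows Calabi's polarized Kähler potentials and the associated Bochner coordinates [7], the structure theorem of Dorfmeister and Nakajima [8], and Ahlfors' maximum principle argument [9].

Section 2 defines the models and Section 3 states the results. Section 4 relates them to estimation, and Section 5 gives examples.

## 2 Model definition

Let $x\in\mathbb R^m$ and $y\in\mathbb R^d$ follow the *forward model*

$$y=f(x)+n,\qquad n\text{ independent of }x, \tag{1}$$

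where $f$ is Borel measurable and $x$ has an arbitrary law. Throughout, the noise is *regular*: its density $p_n$ is positive and $C^\infty$, and $\nabla p_n$ is bounded. Nondegenerate Gaussian and Student densities are regular, as are their finite mixtures.

A *backward model* is a representation

$$x=g(y)+\tilde n,\qquad \tilde n\text{ independent of }y, \tag{2}$$

with $g$ Borel measurable and no condition on the law of $\tilde n$. We call (1) *reversible* if a backward model exists.

## 3 Identifiability

We first construct reversible models. Put $x_0=y_0=0$, choose constants $c_{ij}\ge0$, and let

$$C(x,y)=\sum_{i=0}^{m}\sum_{j=0}^{d}c_{ij}e^{x_i+y_j}=\sum_{j=0}^d C_j(x)e^{y_j}.$$

A *block* is a pair of random vectors, of any positive dimensions, whose joint density is Gaussian or has one of the forms

$$p(x,y)\propto e^{a\cdot x+b\cdot y}\,e^{-C(x,y)}\qquad\text{(gamma block)}, \tag{3}$$

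$$p(x,y)\propto e^{a\cdot x+b\cdot y}\,C(x,y)^{-\theta},\quad\theta>0\qquad\text{(Dirichlet block)}. \tag{4}$$

All parameters that give an integrable density are allowed. In (3) and (4), the conditional law of $y$ is a fixed law shifted by

$$f_j(x)=-\log C_j(x)\qquad\text{and}\qquad f_j(x)=-\log\frac{C_j(x)}{C_0(x)}, \tag{5}$$

respectively. Integrability makes the $C_j$ occurring here positive. The noise consists of independent log-gamma variables in (3), and of the log-ratios of a Dirichlet vector in (4). The definitions treat $x$ and $y$ alike, so every block is reversible.

Independent blocks can be concatenated to give a reversible pair $(x^\circ,y^\circ)$. We can also attach irrelevant variables by setting

$$x=(x^\circ+\tilde h(u),\,u),\qquad y=(y^\circ+h(v),\,v), \tag{6}$$

where $u$, $v$ and $(x^\circ,y^\circ)$ are mutually independent and $h,\tilde h$ are measurable. Indeed, if $x^\circ=g^\circ(y^\circ)+\tilde n^\circ$, then $y^\circ$ is a function of $y$, and $(\tilde n^\circ+\tilde h(u),u)$ is a backward noise for $x$.

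Our main result is that these constructions exhaust the possibilities.

**Theorem 1** *A model (1) with regular noise is reversible if and only if it has the form (6) in some linear coordinates on $\mathbb R^m$ and on $\mathbb R^d$, with $(x^\circ,y^\circ)$ a concatenation of independent Gaussian, gamma and Dirichlet blocks. Any of $u$, $v$ and $(x^\circ,y^\circ)$ may be absent.*

Thus, apart from the shears, the dependence in a reversible model is described by finitely many parameters. The following corollaries also assume regular noise.

The first restricts the mechanism. It is a vector form of the observation that non-invertibility reveals the direction [10, 3].

**Corollary 1** *In a reversible model, $f(x)=(f^\circ(x^\circ),0)+\mathrm{const}$ almost surely, where $f^\circ$ is affine or of the form (5) on each block. If $f$ is continuous and $x,y$ are dependent, there is a fixed vector $w$ such that $\tau\mapsto f(x+\tau w)$ is almost surely analytic and injective on $\mathbb R$.*

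The next two are vector counterparts of the three-dimensional solution space and the Gaussian corollary of [1].

**Corollary 2** *If a reversible model has injective $f$, the law of $x$ belongs to a finite union of finite-dimensional families that depends only on $m$ and $d$.*

**Corollary 3** *If $n$ is Gaussian, the model is reversible if and only if $x=(x^\circ+\tilde h(u),u)$ in some linear coordinates, where $x^\circ$ is Gaussian and independent of $u$, and $f(x)$ is almost surely an affine function of $x^\circ$.*

The proofs are in the appendix. The idea is that $f$ and $g$ become linear when written in terms of the gradients of the log-densities, and that their composition yields a contraction. This contraction supplies enough symmetry to produce a homogeneous Kähler manifold. Positivity of the noise density on the whole space excludes its bounded-domain part. Its flat part gives the Gaussian and gamma blocks, and its compact part gives the Dirichlet blocks.

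## 4 Model estimation

The procedures of [1, 5] regress each variable on the other and assess the independence of the residuals. For data from (1) with regular noise, Theorem 1 lists exactly the distributions for which independent residuals exist in both directions. Outside this list, no measurable backward regressor achieves independence, however flexible it is. This is a population statement, and we make no claim about sample sizes.

## 5 Examples

**A nonlinear bottleneck.** In (4) take $m=d=2$, $c_{ij}=1+ij$, $a=b=(1,1)$ and $\theta=3$. The noise is bivariate logistic, and

$$f_j(x)=-\log(1+jR(x)),\qquad R(x)=\frac{e^{x_1}+2e^{x_2}}{1+e^{x_1}+e^{x_2}}.$$

Both $f$ and $g$ have rank one, but neither image lies in a line.

**Polynomial mechanisms.** Let $x=(x^\circ-u^2,u)$ and $y=x_1+x_2^2+n$, with $x^\circ,u,n$ independent and $x^\circ,n$ Gaussian. This nonlinear model is reversible for every law of $u$. In contrast, Corollary 1 shows that a continuous function of $|x|$ never gives a reversible model with regular noise and dependent variables.

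**Scalar variables.** For $m=d=1$, the blocks give closed forms for the exceptional cases of [3]. These include the linear non-Gaussian model obtained from (3) with $c_{01}=0$.

**Irregular noise.** Let $\kappa$ be the projection of $\mathbb R$ onto $[0,1]$. The density proportional to

$$\exp\big(-|x-\kappa(x)|-|\kappa(x)-\kappa(y)|-|\kappa(y)-y|\big)$$

is symmetric, and satisfies $y=\kappa(x)+n$ with Laplace noise. So smoothness of the noise cannot be omitted from Theorem 1. By Figure 1(g) of [1], neither can positivity.

## 6 Conclusions

When the noise has a smooth positive density with bounded gradient, the additive noise principle fails for two dependent vectors only through Gaussian, gamma and Dirichlet blocks and their shears. This holds for every input law, dimension and rank. Vector noise that is nonsmooth or has restricted support is not covered.

## A Proof of Theorem 1

Sufficiency was shown in Section 3, so assume that (2) holds. We write $D_a$ for a directional derivative. For functions of two variables, $\equiv$ means equality up to a function of the first variable plus a function of the second.

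### A.1 Reduction to smooth densities

**Lemma 1** *We may take $g$ smooth with $g(0)=0$. Let $G=\operatorname{span}g(\mathbb R^d)$ and write $x=(x',u)\in G\times G^\perp$. Then $u$ is independent of $y$. For almost every $u$, the conditional density of $(x',y)$ is*

$$p_x(x'|u)\,p_n(y-f(x',u))=p_y(y)\,p_{\tilde n}(x'-g(y)|u). \tag{7}$$

*Here $f(\cdot,u)$ has a smooth version, and $p_x(\cdot|u)$ and $p_{\tilde n}(\cdot|u)$ are smooth, positive and tend to zero at infinity.*

*Proof.* An integrable Lipschitz function, such as $p_n$, is bounded and tends to zero at infinity. By dominated convergence, $p_y$ is positive and $C^1$. Let $P$ and $\mu$ be the laws of $x$ and $\tilde n$. For almost every fixed $y$,

$$\text{law of }\tilde n+g(y)=\frac{p_n(y-f(x))}{p_y(y)}\,P(dx). \tag{8}$$

The right side is continuous in $y$. The translates of a probability measure form a weakly closed set on which the shift is continuous. Hence $g$ has a continuous version for which (8) holds everywhere. Fourier transforms at small frequencies show that $g$ is $C^1$. Subtract a constant so that $g(0)=0$.

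Now $u$ is a component of $\tilde n$. It is therefore independent of $y$, and conditioning on it preserves both models with the same $p_n$, $g$ and $p_y$. If $G=\{0\}$, the lemma and the theorem are immediate. Otherwise fix a typical $u$, suppress it, and let $P,\mu$ denote the conditional laws on $G$.

The ranges of the matrices $g'(y)$ span $G$, and $P$ is the convolution of $\mu$ with the law of $g(y)$. Differentiating (8) at finitely many points therefore gives $|\nabla\mu|\le\nu*\mu$ for a finite measure $\nu$. By Sobolev embedding, $\mu$ has a density in some $L^r$ with $r>1$. Whenever this density is in $L^r$, so is its gradient. Repeated embedding shows that it is bounded, and hence Lipschitz. Thus $p_{\tilde n}$ and $p_x$ are Lipschitz and tend to zero at infinity.

On $\{p_x>0\}$, the right side of (7) divided by $p_x$ is a density in $y$ that varies continuously with $x$. The argument used for $g$ gives a continuous version of $f$ there, and (7) then holds everywhere. It follows that $\{p_x>0\}=g(y)+\{p_{\tilde n}>0\}$ for all $y$. The group generated by $g(\mathbb R^d)$ has interior in $G$, because a sum of sufficiently many copies of $g$ is somewhere a submersion. This group is thus $G$, and both densities are positive.

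For this paragraph put $\varphi=-\log p_n$ and $\psi=-\log p_{\tilde n}$. Since $\varphi$ is not affine on any line, suitable differences $\zeta\mapsto\varphi(y_i-\zeta)-\varphi(y_0-\zeta)$ are local coordinates near any given point. By (7), $f$ is therefore $C^j$ whenever $\psi$ is. Conversely, for each $y$ and almost every $x$,

$$g'(y)^\top\nabla\psi(x-g(y))=-\nabla\varphi(y-f(x))-\nabla\log p_y(y).$$

So $\psi$ is $C^{j+1}$ whenever $f$ is $C^j$, and both are smooth. Using differences of $\psi$ as local coordinates shows that $g$ is smooth. $\square$

### A.2 A contraction

Let $\mathcal X$ be the union of the cosets of $G$ on which Lemma 1 holds. Let $F(x,y)$ be minus the logarithm of (7), for $x\in\mathcal X$. Derivatives in $x$ are always taken along $G$.

Over each coset, $F$ tends to infinity as $(x,y)\to\infty$. Minimizing $F-\varepsilon|\cdot|^2$ on a large ball gives a point with positive definite Hessian. Move this point to $(0,0)$, so that $G\subset\mathcal X$. Choose inner products on $G$ and $\mathbb R^d$ for which $F_{xx}(0,0)$ and $F_{yy}(0,0)$ are the identity.

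From now on, $\varphi(y)$ and $\psi(x)$ denote $F(0,y)$ and $F(x,0)$, minus affine functions chosen so that their values and gradients vanish at $0$. Put

$$s(x)=f(0)-f(x),\quad t(y)=g(0)-g(y),\quad U=\nabla\varphi,\quad V=\nabla\psi,$$

and write $[a,b]_\varphi=\varphi(a+b)-\varphi(a)-\varphi(b)$. The two factorizations (7) give

$$[s(x),y]_\varphi=[x,t(y)]_\psi=F(x,y)-F(x,0)-F(0,y)+F(0,0). \tag{9}$$

Let $A=s'(0)=t'(0)^\top$. Positivity of the Hessian of $F$ gives $\|A\|<1$. Differentiating (9) at $y=0$ and at $x=0$ gives

$$U(s(x))=AV(x),\qquad V(t(y))=A^\top U(y). \tag{10}$$

Set $\Gamma=s\circ t$ and $\gamma=AA^\top$. Then

$$U\circ\Gamma=\gamma U,\qquad [\Gamma a,b]_\varphi=[t(a),t(b)]_\psi=[a,\Gamma b]_\varphi .$$

If $B$ is a closed ball about $0$, then $\Gamma^jB$ is connected and contains $0$, and $U$ tends uniformly to zero on it. Since $U$ is a local diffeomorphism at $0$, it follows that $\Gamma^j\to0$ locally uniformly.

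Let $E=\operatorname{range}A$, and let $q(y)$ be the orthogonal projection of $U(y)$ onto $E$. For small $p,q\in E$ define

$$z(p)=U^{-1}(p),\qquad k(p,q)=[z(p),z(q)]_\varphi,$$

using the local inverse at $0$. The function $k$ is symmetric, and

$$k(p,0)=0,\qquad\partial_qk(p,0)=p,\qquad k(\gamma p,q)=k(p,\gamma q). \tag{11}$$

The rule $k(p,q)=k(\gamma^{-j}p,\gamma^jq)$ extends $k$ consistently to a neighborhood of $\{0\}\times E$. Writing $z(p)=\Gamma^jz(\gamma^{-j}p)$ and moving $\Gamma^j$ across the bracket yields

$$\varphi(y+z(p))=\varphi(y)+\varphi(z(p))+k(p,q(y)). \tag{12}$$

This holds for **every** $y$ and all sufficiently small $p$, locally uniformly in $y$.

Choose an orthonormal eigenbasis of $\gamma|_E$, with eigenvalues $e^{-\omega_i}$, $\omega_i>0$. Call $\omega\cdot\alpha$ the *weight* of a multi-index $\alpha$. The coefficient $\kappa_\alpha(q)$ of $p^\alpha$ in the Taylor series of $k$ satisfies $\kappa_\alpha(\gamma q)=e^{-\omega\cdot\alpha}\kappa_\alpha(q)$. Iterating this identity shows that its derivatives of weight greater than $\omega\cdot\alpha$ vanish. Thus $\kappa_\alpha$ is a polynomial whose monomials have weight $\omega\cdot\alpha$. By (11), it has no constant or linear term when $|\alpha|\ge2$.

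All of this also applies to $\psi$. As $t\circ s$ maps $\mathcal X$ into $G$, the analogue of (12) holds on all of $\mathcal X$. Sections A.3–A.5 will therefore apply to $\psi$ as well.

### A.3 A homogeneous Kähler manifold

Call a pair $(\xi,\eta)$ of germs of vector fields on $E$ a *symmetry* if

$$\xi(p)\cdot\partial_pk+\eta(q)\cdot\partial_qk\equiv0.$$

By (11), the left side then equals $\eta(0)\cdot p+\xi(0)\cdot q$. Differentiating at $q=0$ gives

$$\xi(p)=\xi(0)-\eta'(0)^\top p-\partial_q^2k(p,0)\,\eta(0),$$

and similarly for $\eta$. So the symmetries form a finite-dimensional Lie algebra of polynomial fields.

Put $\sigma_y(p)=q(y+z(p))$. Expanding $\varphi(y+z(p)+z(p'))$ by (12) in two ways gives

$$k(p,\sigma_yp')\equiv k(\sigma_yp,p'). \tag{13}$$

Here $\sigma_0$ is the identity. Differentiating at $y=0$ produces, for every $b\in E$, a symmetry with value $(b,-b)$ at the origin. Conjugating by $(\gamma,\gamma^{-1})$ produces one with value $(\gamma b,-\gamma^{-1}b)$. Since $\gamma-\gamma^{-1}$ is invertible on $E$, these values span $E\times E$.

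Solving the symmetry equations by Cramer's rule shows that $\nabla k$ is rational near $0$. Hence $k$ is analytic. Two $y$-derivatives of (12) at $0$ show that $\varphi''(z(p))$ is analytic in $p$. Since $z'(p)=\varphi''(z(p))^{-1}|_E$, the map $z$ is analytic too.

Complexify $k$. Then $k(p,\bar p)$ is a Kähler potential near $0\in E\otimes\mathbb C$. Write $\xi^*(p)=\overline{\xi(\bar p)}$. The complexified symmetries are preserved by $(\xi,\eta)\mapsto(\eta^*,\xi^*)$. The fixed pairs $(\xi,\xi^*)$ correspond exactly to the holomorphic Killing fields. These fields therefore form a Lie algebra $\mathfrak k$ that is transitive at $0$.

Let $K$ be the simply connected group of $\mathfrak k$. The Kähler form at $0$ is a 2-cocycle on $\mathfrak k$ whose radical is the isotropy algebra. That algebra is thus the Lie algebra of a stabilizer for the coadjoint action of $K$ on the dual of the associated central extension. It consequently generates a closed connected subgroup $K_0$.

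Our germ is therefore a germ of the simply connected homogeneous Kähler manifold $M=K/K_0$. Local isometries of complete simply connected analytic manifolds extend globally [11, Ch. VI]. So $p\mapsto\bar p$ extends to an antiholomorphic isometry $\iota$ of $M$.

### A.4 A polynomial differential equation

Let $L\supset E$ be the span of the values of $z$ near $0$. It is also the span of the Taylor coefficients $z_\alpha$ of $z$, and of the tangent spaces $T_p=z'(p)E$ for $p$ in any small neighborhood of $0$. Write $U_L$ and $H$ for the gradient and Hessian of $\varphi$ along $L$.

**Lemma 2** *On $L$, the function $\varphi$ is analytic and $H$ is positive definite. There is a map $\pi:\mathbb R^d\to L$ that fixes $L$ and commutes with translations by $L$, such that $\varphi-\varphi\circ\pi$ is constant on each coset of $L$.*

*Proof.* Introduce commuting indeterminates $\tau_\alpha$, $\alpha\ne0$, of weight $\omega\cdot\alpha$, and let $\tau_\alpha$ act as $D_{z_\alpha}$. Write $\tau_i$ for those with $|\alpha|=1$, so that $q_i=\tau_i\varphi$. Define $S_\alpha$ by

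$$\exp\Big(\sum_\alpha\tau_\alpha p^\alpha\Big)=\sum_\alpha S_\alpha p^\alpha,$$

and let $J$ be the ideal generated by the $S_\alpha$ with $|\alpha|\ge2$.

For these $\alpha$, (12) gives $S_\alpha\varphi=\mathrm{const}+\kappa_\alpha(q)$, and each monomial of $\kappa_\alpha$ has at least two factors. Let $Q\in J$ be homogeneous of weight $w$. By Leibniz' rule, $Q\varphi$ is a polynomial in functions $Q'\varphi$, where the $Q'$ are nonconstant monomials of weight less than $w$.

Modulo $J$ we have $\sum\tau_\alpha p^\alpha=\log(1+\sum\tau_ip_i)$. So $\tau_\alpha$ is congruent to a nonzero multiple of $\prod\tau_i^{\alpha_i}$. Every nonconstant monomial is therefore congruent to a multiple of a single $\tau_\alpha$ of the same weight. By induction on the weight, every derivative of $\varphi$ along $L$ is a polynomial in $U_L$. In particular,

$$H=\Phi(U_L)\quad\text{on }\mathbb R^d \tag{14}$$

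for a polynomial map $\Phi$. On each coset of $L$, the map $U_L$ is thus analytic and determined by its value at one point.

For $a,b\in L$ we have $D_b(Ha)=D_a(Hb)=\Phi'(U_L)[Ha]\,b$. This is a linear equation for $Ha$. As $H(0)=I$, the matrix $H$ is invertible throughout $L$, and hence positive definite there.

On each coset, $F(0,\cdot)$ attains a minimum, and $U_L$ has the same value at all these minima. Let $\pi$ translate each coset to $L$, taking a minimum to the minimum on $L$. Uniqueness in (14) gives $U_L=U_L\circ\pi$, which proves the last claim. $\square$

### A.5 The shape of the noise

**Proposition 1** *The function $\varphi|_L$ is an orthogonal direct sum of functions of the following kinds:*

- *$y^2/2$ or $(e^{\lambda y}-1-\lambda y)/\lambda^2$, with $\lambda\ne0$, on a line;*
- *$\theta\log\sum_{j=0}^rQ_je^{\lambda_j(y)}$ on a space of dimension $r$, where $\theta,Q_j>0$ and the $\lambda_j$ are affinely independent real linear forms.*

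We use two published results.

**(I)** A homogeneous Kähler manifold is a holomorphic fiber bundle over a homogeneous bounded domain. The fiber, with the induced metric, is the product of a flat homogeneous Kähler manifold and a compact simply connected homogeneous Kähler manifold [8].

**(II)** A compact simply connected homogeneous Kähler manifold is a flag manifold. Its Picard group has a basis of globally generated line bundles $\mathcal L_\nu$, and every effective divisor class is a nonnegative integer combination of them. The closed $(1,1)$-forms invariant under the identity component of the isometry group have a basis $\Omega_\nu$. A local potential of $\Omega_\nu$ is $\log\sum_i|w_i|^2$, for a suitable basis $w_i$ of the sections of $\mathcal L_\nu$. The Kähler form is a combination of the $\Omega_\nu$ with positive coefficients. See [12, Ch. 8] and [13].

In particular, every nonzero section of $\mathcal L_\nu$ has a prime zero divisor, and these divisors differ for different $\nu$.

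To use these results we transfer invariant forms from $M$ to $L$.

**Lemma 3** *Consider a closed, $K$-invariant, semipositive $(1,1)$-form on $M$. Let $k_*(p,\bar p)$ be its local potential, normalized by $k_*(p,0)=k_*(0,q)=0$. Then $k_*(p,q)-k_*(q,p)$ is a bilinear form in $z(p)$ and $z(q)$. If it vanishes, there is a unique convex analytic function $\varphi_*$ on $L$, with zero value and gradient at $0$, such that for all $y\in L$ and small $p$,*

$$[z(p),y]_{\varphi_*}=k_*(p,q(y)). \tag{15}$$

*Proof.* By polarization, every symmetry preserves the tensor $\partial_p\partial_qk_*$. The monomials of $k$ have equal weights in $p$ and $q$, so the pair of linear fields $(\log\gamma,-\log\gamma)$ is a symmetry. Hence $k_*(\gamma p,q)=k_*(p,\gamma q)$, and $k_*$ extends analytically near $\{0\}\times E$ and $E\times\{0\}$.

For small $y\in L$, the velocities of the path $\tau\mapsto(\sigma_{\tau y},\sigma_{\tau y}^{-1})$ are symmetries. Thus (13) holds for $k_*$ too, first for small $y$, and then for all $y\in L$ by analyticity.

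Fix $\zeta\in L$. For small $p$, and for $a\in E$ and $b\in L$, prescribe

$$B_\zeta(z'(p)a,b)=D^y_bD^p_a\,k_*(p,q(y)),\qquad B_\zeta(b,z'(p)a)=D^y_bD^p_a\,k_*(q(y),p),$$

with the derivatives evaluated at $y=\zeta-z(p)$. By (13) for $k_*$, the two prescriptions agree on every $T_p\times T_{p'}$. Since the $T_p$ span $L$, they define a single bilinear form on $L$.

The first prescription shows that $D_cB_\zeta(a,b)$ is symmetric in $b,c$. The second shows that it is symmetric in $a,c$. Hence $B_\zeta=H_*(\zeta)+B^-$, where $H_*$ is the Hessian of an analytic function $\varphi_*$ and $B^-$ is constant and antisymmetric. Integration gives

$$k_*(p,q(y))=[z(p),y]_{\varphi_*}+B^-(z(p),y).$$

Taking $y=z(q)$ proves the first claim. If $k_*$ is symmetric, then it is real and $B^-=0$. This gives (15), which determines $H_*$ because the $T_p$ span $L$.

For convexity, put $S=(\partial_q\partial_pk)^{-1}\partial_q\partial_pk_*$. Its characteristic polynomial is invariant under the symmetries, hence constant, and its roots are nonnegative. Mixed derivatives of (12) and (15) give

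$$H_*(\zeta)z'(p)=H(\zeta)z'(p)\,S(p,q(y)).$$

So the $H$-self-adjoint operator $H^{-1}H_*$ preserves each $T_p$ and has nonnegative eigenvalues on it. These spaces span $L$, so $H_*\ge0$. $\square$

*Proof of Proposition 1.*

**Step 1: the bounded domain is a point.** Suppose that the base in (I) has dimension $\delta>0$. Bounded holomorphic functions are constant on the fibers. Hence $K$ and $\iota$ act on the base and preserve its Bergman metric. The pullback of this metric has a symmetric kernel $k_*$, and Lemma 3 gives a convex function $\varphi_*$.

Choose a $\delta$-dimensional subspace $E'\subset E$ on which $H_*(0)$ is positive definite, and set $\Delta(y)=\det H_*(y)|_{E'}$. We claim that

$$D_a^2\log\Delta\ge H_*(a,a)\qquad(a\in E') \tag{16}$$

wherever $\Delta>0$.

First let $y$ be small, and put $R(p,p')=\partial_p\partial_{p'}\varphi_*(y+z(p)+z(p'))$ for $p,p'\in E'$. By (15), $R$ is the polarized Bergman metric in two systems of local coordinates. On a homogeneous bounded domain, the determinant of the Bergman metric is a constant multiple of the Bergman kernel. Therefore

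$$\partial_p\partial_{p'}\log\det R=R. \tag{17}$$

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to the semidefinite form $H_*(y)$. Take an orthonormal basis $e_i$ of $E'$, and let $v_i=z''(0)(a,e_i)$. The right side of (15) depends on $y$ only through $\delta$ coordinates on the base. Differentiating it twice in $p$ and once in $y$ therefore gives

$$\varphi_*'''(a,e_i,\cdot)+\langle v_i,\cdot\rangle=\langle u_i,\cdot\rangle\quad\text{for some }u_i\in E'.$$

Let $\Pi$ be the orthogonal projection onto $E'$. Evaluating (17) at $p=p'=0$, and differentiating $\log\Delta$ directly, we obtain

$$H_*(a,a)=\sum_i\Big(\varphi_*''''(a,a,e_i,e_i)-|u_i-v_i|^2\Big),$$

$$D_a^2\log\Delta=\sum_i\Big(\varphi_*''''(a,a,e_i,e_i)-|\Pi(u_i-v_i)|^2\Big).$$

Thus $D_a^2\log\Delta-H_*(a,a)=\sum_i|v_i-\Pi v_i|^2$. Written in a fixed basis and multiplied by a power of $\Delta$, this is an identity between analytic functions of $y$. It therefore holds wherever $\Delta>0$ in $L$. Convexity of $\varphi_*$ now gives (16).

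On the Euclidean space $E'$, it follows that the Laplacian of $\log\Delta$ is at least $\delta\Delta^{1/\delta}$. Apply this at a maximum of $\log\Delta+2\delta\log(r^2-|y|^2)$ in the Euclidean ball of radius $r$. There, and hence throughout the ball, $\Delta^{1/\delta}(r^2-|y|^2)^2\le Cr^2$, with $C$ depending only on $\delta$. So $\Delta(0)^{1/\delta}\le C/r^2$ for all $r$, a contradiction.

**Step 2: splitting.** We now have $M=\mathbb C^l\times\mathbb F$ with $\mathbb F$ a flag manifold. By uniqueness of the de Rham decomposition, $\iota$ preserves this product. Since $p=\partial_qk(p,0)$, the coordinates split accordingly:

$$E=E_0\oplus E_{\mathbb F},\qquad k(p,q)=p_0\cdot q_0+k_{\mathbb F}(p_{\mathbb F},q_{\mathbb F}).$$

Lemma 3 gives $\varphi|_L=\varphi_0+\varphi_{\mathbb F}$. Let $L_0$ and $L_{\mathbb F}$ be the spans of the spaces $z'(p)E_0$ and $z'(p)E_{\mathbb F}$. By (15), the Hessian of $\varphi_0$ annihilates $L_{\mathbb F}$ everywhere, and that of $\varphi_{\mathbb F}$ annihilates $L_0$. Hence $L=L_0\oplus L_{\mathbb F}$ orthogonally, and each summand of $\varphi$ depends only on its own factor. The mixed derivatives of $z$ lie in $L_0\cap L_{\mathbb F}$, so $z(p)=z(p_0)+z(p_{\mathbb F})$. We can treat the two factors separately.

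**Step 3: the flat factor.** For $p\in E_0$, (15) reads $[z(p),y]_{\varphi_0}=D_p\varphi_0(y)$. On the span of the derivatives of $\varphi_0$ of positive order, this gives $\exp D_{z(p)}=1+D_p$ as a formal series. Taking logarithms, $D_{z_\alpha}$ acts as a nonzero multiple of $D^\alpha$. Hence for $a,b\in L_0$ there is $a\circ b\in L_0$ with $D_aD_b=D_{a\circ b}$ on this span. In particular,

$$\varphi_0'''(a,b,c)=\varphi_0''(a\circ b,c)\quad\text{everywhere.} \tag{18}$$

Since $\varphi_0''(0)=I$, the product is uniquely defined, commutative and associative, and its multiplication operators are symmetric. Simultaneous diagonalization gives an orthonormal basis with $e_j\circ e_j=\lambda_je_j$ and $e_i\circ e_j=0$ for $i\ne j$. By (18), $\varphi_0''=\operatorname{diag}(e^{\lambda_jy_j})$. This gives the summands of the first kind.

**Step 4: exponential polynomials from the compact factor.** By (II), $k_{\mathbb F}=\sum_\nu\theta_\nu\log P_\nu$ with $\theta_\nu>0$. Here $P_\nu(p,q)=\sum_iw_i(p)w_i^*(q)$ is, for each $q$, a section of $\mathcal L_\nu$, trivialized so that $P_\nu(p,0)=1$.

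Each $P_\nu$ is symmetric. Indeed, $\iota$ preserves the space of invariant forms, so

$$\log P_\nu(p,q)-\log P_\nu(q,p)=\sum_\mu d_\mu\log P_\mu(p,q)$$

for constants $d_\mu$. By Lemma 3, the $p$-differentials of the right side span a finite-dimensional space as $q$ varies. Their poles on $\mathbb F$ thus lie in a fixed divisor. But the zero divisor of $P_\mu(\cdot,q)$ moves with $q$, so every $d_\mu$ is zero.

Lemma 3 now gives $\varphi_{\mathbb F}=\sum\theta_\nu\log Z_\nu$, where each $Z_\nu$ is positive, analytic and log-convex on $L_{\mathbb F}$, and

$$Z_\nu(y+z(p))=Z_\nu(y)\,Z_\nu(z(p))\,P_\nu(p,q(y)). \tag{19}$$

So the translates of $Z_\nu$ by the vectors $z(p)$ span a finite-dimensional space. Since translations commute, the same is true for sums of any fixed number of these vectors. Such sums fill an open set, because the tangent spaces of $z$ span $L_{\mathbb F}$. Hence the derivatives of $Z_\nu$ span a finite-dimensional space $\mathcal W_\nu$, and

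$$Z_\nu=\sum_{\lambda\in\Lambda_\nu}Q_{\nu\lambda}\,e^{\lambda},$$

with finitely many complex linear forms $\lambda$ and nonzero polynomials $Q_{\nu\lambda}$.

**Step 5: the exponents form simplices.** By (19), each element of $\mathcal W_\nu$, evaluated at $z(p)$ and divided by $Z_\nu(z(p))$, is a section of $\mathcal L_\nu$. Let $w_{\nu\lambda}$ be the section obtained from $e^\lambda$. The prime divisors of these sections are pairwise distinct. Indeed, for fixed $\nu$, equal divisors would make $(\lambda-\lambda')(z(p))$ constant, forcing $\lambda=\lambda'$.

Let $\mathcal Q$ be the span of all derivatives of some $Q_{\nu\lambda}$, including the polynomial itself. Then $e^\lambda\mathcal Q\subset\mathcal W_\nu$, so every element of $\mathcal Q$, evaluated at $z(p)$, is a rational function on $\mathbb F$. The unipotent matrix $\exp D_{z(p)}$ on $\mathcal Q$ thus has rational entries, and so does its logarithm $D_{z(p)}$.

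Let $\mathcal N$ be the span of the linear forms that occur as entries of $b\mapsto D_b|_{\mathcal Q}$, over all $\nu$ and $\lambda$. These forms become rational on $\mathbb F$ when evaluated at $z(p)$. The space $\mathcal N$ is closed under conjugation, and all $Q_{\nu\lambda}$ are constant in the directions it annihilates.

Suppose that $\sum d_{\nu\lambda}\lambda\in\mathcal N$, with $\sum_\lambda d_{\nu\lambda}=0$ for each $\nu$. Then $\sum d_{\nu\lambda}\,d\log w_{\nu\lambda}$ is the differential of a rational function. Its residues vanish, so all $d_{\nu\lambda}$ are zero. Thus, after fixing one exponent in each $\Lambda_\nu$, the differences between the others and it are jointly linearly independent modulo $\mathcal N$.

Fix $\nu$ and $\lambda\in\Lambda_\nu$. By this independence, there is a vector $b$ annihilated by $\mathcal N$ with

$$\lambda(b)=\bar\lambda(b)=\lambda'(b)+1\qquad\text{for all }\lambda'\in\Lambda_\nu\setminus\{\lambda,\bar\lambda\}.$$

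These conditions are invariant under conjugation, so we may take $b$ real. Consider the limit of $e^{-\tau\lambda(b)}Z_\nu(y+\tau b)$ as $\tau\to\infty$. It is nonnegative.

If $\lambda$ were not real, the limit would be $2\operatorname{Re}(Q_{\nu\lambda}e^\lambda)$, which changes sign along a generic line. So $\lambda$ is real, and $Q=Q_{\nu\lambda}$ is nonnegative. Log-convexity passes to the limit and gives $Q(2y)^2\le Q(y)Q(3y)$. If $Q$ has degree $j$, its leading terms give $4^j\le3^j$. So $Q$ is a positive constant.

Finally, the differences of exponents span the dual of $L_{\mathbb F}$, since $H$ is nondegenerate. They form a basis, and $\varphi_{\mathbb F}$ is a direct sum of functions of the second kind. The sum is orthogonal because $H(0)=I$. $\square$

### A.6 Assembling the blocks

Let $\tilde L\subset G$ and $\tilde\pi:\mathcal X\to\tilde L$ be the analogues of $L$ and $\pi$ for $\psi$. We first show that $t$ takes all its values in $\tilde L$, and $s$ all its values in $L$. By (10), this is true near the origins of $\mathbb R^d$ and $G$.

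Fix a small $x\in G$. Then $[x,t(y)]_\psi=[s(x),\pi y]_\varphi$ is analytic in $\pi y$. By (10),

$$V_{\tilde L}(\tilde\pi t(y))=A^\top U_L(\pi y).$$

By Lemma 2, $\tilde\pi t(y)$ and $[x,\tilde\pi t(y)]_\psi$ are therefore also analytic in $\pi y$. The two brackets agree for small $y\in L$, and hence for all $y$. Thus

$$\psi(x+t(y))-\psi(x+\tilde\pi t(y))$$

is constant for $x$ near $0$. By analyticity along $\tilde L$, it is constant for $x$ near $\tilde L$. Its gradient at $x=-\tilde\pi t(y)$ gives $V(t(y)-\tilde\pi t(y))=0$. The map $t-\tilde\pi t$ is continuous and vanishes at $0$, which is an isolated zero of $V$ in $G$. So $t=\tilde\pi t$, and $\tilde L=G$.

Now exchange the roles of the variables. Since $t(y)\in\tilde L$ for every $y$, the same argument shows that $\varphi(y+s(x))-\varphi(y+\pi s(x))$ is constant on all of $\mathbb R^d$, for each $x\in\mathcal X$. If $s(x)\ne\pi s(x)$, then $\log p_n$ is affine on a two-sided arithmetic progression. This contradicts $p_n\to0$. Hence $s(x)\in L$.

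Let $v$ be the component of $y$ orthogonal to $L$. By (9) and Lemma 2,

$$F(x,y)=F(\tilde\pi x,\pi y)+(\text{function of }u)+(\text{function of }v).$$

This is (6) with $x^\circ=\tilde\pi x$ and $y^\circ=\pi y$. The shifts are measurable, since they are determined by the conditional laws. It remains to identify $F$ on $G\times L$.

Use Proposition 1 on both sides. Let $\Pi_0$ project onto the summands of the first kind in $L$, and $\Pi_\nu$ onto the $\nu$th summand of the second kind. For $a,b\in L$,

$$[a,b]_\varphi=\Pi_0U_L(a)\cdot U_L(b)+\sum_\nu\theta_\nu\log\Big(1+\frac{\Pi_\nu U_L(a)\cdot U_L(b)}{\theta_\nu}\Big). \tag{20}$$

For the first kind this is a direct calculation. For the second, put $r_j(y)=Q_je^{\lambda_j(y)}/\sum_iQ_ie^{\lambda_i(y)}$. The bracket equals

$$\theta\log\Big(1+\sum_j\frac{(r_j(a)-r_j(0))(r_j(b)-r_j(0))}{r_j(0)}\Big).$$

By affine independence, $r(y)-r(0)$ is linear in $U_L(y)$. The condition $H(0)=I$ identifies the resulting bilinear form, which proves (20).

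Substitute (10) and (20) into (9), with $\xi=V(x)$ and $\eta=U_L(y)$. On an open set we obtain

$$\Pi_0A\xi\cdot\eta+\sum_\nu\theta_\nu\log\Big(1+\frac{\Pi_\nu A\xi\cdot\eta}{\theta_\nu}\Big)=A\tilde\Pi_0\xi\cdot\eta+\sum_\mu\tilde\theta_\mu\log\Big(1+\frac{A\tilde\Pi_\mu\xi\cdot\eta}{\tilde\theta_\mu}\Big).$$

No $\Pi_\nu A$ is zero, since otherwise $\Pi_\nu z=0$ and $z$ would not span $L$. Likewise no $A\tilde\Pi_\mu$ is zero. On each side, the arguments of the logarithms are therefore distinct irreducible polynomials. Differentiate, and compare poles and residues. After relabeling,

$$\theta_\nu=\tilde\theta_\nu,\qquad\Pi_\nu A=A\tilde\Pi_\nu,\qquad\Pi_0A=A\tilde\Pi_0 .$$

Among the summands of the first kind, a quadratic coordinate has gradient range $\mathbb R$, while an exponential coordinate has a half-line as its gradient range. By (10), $A$ and $A^\top$ map the two gradient ranges into each other. So $A$ has no entry linking a quadratic coordinate with an exponential one.

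Up to an affine function, $F=\psi(x)+\varphi(y)+[s(x),y]_\varphi$, and this now splits into a sum over matched groups of coordinates. The quadratic coordinates give a Gaussian block. The exponential coordinates give the form (3) after rescaling. Each matched pair of summands of the second kind gives the form (4), using the differences of exponents as coordinates.

It remains to check that $c_{ij}\ge0$. Each monomial $e^{x_i+y_j}$ dominates all others along a suitable ray, and grows exponentially there unless $i=j=0$. In (4), a negative coefficient would contradict the positivity of $C$. In (3) we may set $c_{00}=0$, and any other negative coefficient would contradict $F\to\infty$. This proves Theorem 1. $\square$

## B Proof of Corollary 1

The conditional laws of $y$ determine $f$ almost surely, up to a constant. The formula therefore follows from (5) and (6). If $f$ is continuous, the formula holds everywhere on the coset belonging to almost every $u$.

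If $x$ and $y$ are dependent, some component of $f^\circ$ has a partial derivative that is not identically zero. By analyticity it is nonzero almost everywhere. Along the corresponding coordinate direction $w$, that component is affine or has the form $\log\big((a+be^\tau)/(a'+b'e^\tau)\big)$. Such a function is analytic, and is strictly monotone unless it is constant. $\square$

## C Proof of Corollary 2

By Corollary 1, $f(x)$ is independent of $u$. If $f$ is injective, then $u$ is also a measurable function of $f(x)$, so $u$ is constant. Hence $x$ is an affine image of $x^\circ$. For given $m$ and $d$ there are finitely many choices of block types and sizes, each with finitely many parameters. $\square$

## D Proof of Corollary 3

In (6), the forward noise is $(n^\circ+h(v),v)$ up to a constant, where $n^\circ$ is the noise of the blocks. If the forward noise is Gaussian, conditioning on $v$ shows that $n^\circ$ is Gaussian. This excludes gamma and Dirichlet blocks, and Corollary 1 gives the stated form.

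Conversely, that form makes $(x^\circ,y)$ jointly Gaussian and independent of $u$. Linear regression of $x^\circ$ on $y$ then gives a backward model. $\square$

## References

[1] P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

[2] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. J. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

[3] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *Proc. UAI*, 2009. arXiv:1205.2599.

[4] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

[5] K. Göbler, T. Windisch, and M. Drton. Nonlinear causal discovery for grouped data. In *Proc. UAI*, 2025. arXiv:2506.05120.

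[6] B. C. Arnold, E. Castillo, and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

[7] E. Calabi. Isometric imbedding of complex manifolds. *Annals of Mathematics*, 58:1–23, 1953.

[8] J. Dorfmeister and K. Nakajima. The fundamental conjecture for homogeneous Kähler manifolds. *Acta Mathematica*, 161:23–70, 1988.

[9] L. V. Ahlfors. An extension of Schwarz's lemma. *Transactions of the American Mathematical Society*, 43:359–364, 1938.

[10] N. Friedman and I. Nachman. Gaussian process networks. In *Proc. UAI*, pages 211–219, 2000.

[11] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

[12] A. L. Besse. *Einstein Manifolds*. Springer, 1987.

[13] D. N. Akhiezer. *Lie Group Actions in Complex Analysis*. Vieweg, 1995.
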